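# Unsupervised Common Spatial Patterns for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kurtosis maximization is known to find common spatial pattern (CSP) filters without labels for two centered elliptical classes with a common generator and finite fourth moments. This paper treats $K$ centered elliptical classes with positive definite, pairwise nonproportional scatter matrices and no mass at the origin. We characterize all continuous scale-invariant criteria of a one-dimensional projection whose local maximizers are always CSP filters of a pair of classes. For $K\ge3$ Gaussian classes with unknown priors, moments up to order $4K-2$ yield such a criterion, and no continuous function of lower-order moments does. If $K\ge3$ and the generators are unknown, no one-dimensional criterion satisfying a mild continuity condition works. Two dimensions suffice: an explicit function of bounded statistics of a planar projection has only CSP planes as local maximizers. This holds for every $K$, with unknown priors, unknown and possibly different generators, and no moment assumptions.**

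***Index Terms*—Common spatial patterns, elliptical distributions, kurtosis, projection pursuit.**

## I. Introduction

The common spatial pattern (CSP) method extracts from multichannel recordings the projections whose power differs most between two classes. It is a standard tool in brain-computer interfaces [1], [2]. With more classes, it can be applied to each pair, or to each class against the rest [3]. These variants all need labels to estimate the class covariances.

Martín-Clemente, Olias, Cruces and Zarzoso [4, Theorem 1 and Sec. IV] showed that labels can be avoided. For two centered elliptical classes with a common generator and finite fourth moments, every local maximizer of the kurtosis of the projected data is a CSP filter. Camargo *et al.* [5] obtained an L1-norm counterpart for two Gaussian classes. These are the closest results known to us. Kurtosis has also been used to separate classes with different means [6].

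This paper determines how far the theorem of [4] extends. We give a necessary and sufficient condition for a continuous criterion to have the same property with $K$ classes. For $K\ge3$ Gaussian classes with unknown priors, the moment order that such a criterion needs is exactly $4K-2$. For $K\ge3$ classes with unknown generators, every one-dimensional criterion satisfying a mild continuity condition fails. A two-dimensional criterion succeeds, and it removes the three restrictions of [4]: two classes, a common generator, and finite moments.

Our negative results concern criteria evaluated on a projection. They do not apply to methods that use the full multivariate law, such as mixture learning [7] or spectral analysis of the fourth-moment operator [8].

Section II sets out the model. Section III gives the characterization and the Gaussian results, and Section IV deals with unknown generators. Section V presents an example and a finite-sample bound, and Section VI concludes. The proofs are collected in the Appendices.

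## II. Common Spatial Patterns

Let $X\in\mathbb R^p$, $p\ge2$, belong to class $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, where $K\ge2$. In class $k$,

$$X=\Sigma_k^{1/2}Z_k, \tag{1}$$

where $Z_k$ is spherically symmetric and $\Pr(Z_k=0)=0$. We call the law of $Z_k$ the *generator* of the class. The family $(\Sigma_k)$ is always assumed *admissible*: its matrices are positive definite and no two are proportional. For a proportional pair, CSP would not distinguish between directions.

For $a\neq0$, put

$$s_k(a)=a^\top\Sigma_ka,\qquad R_{jk}(a)=s_j(a)/s_k(a),$$

and $s(a)=(s_1(a),\dots,s_K(a))$. A *CSP filter* is a global maximizer of some $R_{jk}$, $j\ne k$. This includes the minimizers, since $R_{kj}=1/R_{jk}$. A *CSP plane* of the pair $(j,k)$ is a plane spanned by a maximizer and a minimizer of $R_{jk}$.

The critical points of $R_{jk}$ are the generalized eigenvectors of $(\Sigma_j,\Sigma_k)$. If the eigenvalue at such a point is not the largest, adding a small multiple of a dominant eigenvector increases $R_{jk}$. Hence *every local maximizer of $R_{jk}$ is global*.

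## III. Blind CSP Criteria

### A. Characterization

A *criterion* $J$ is a real function of the law of $Y=a^\top X$ that is unchanged when $Y$ is rescaled. It therefore needs no labels. In class $k$, $Y$ is distributed as $\sqrt{s_k(a)}$ times the first coordinate of $Z_k$. Thus, for fixed priors and generators,

$$J(a^\top X)=F(s(a)),$$

where $F:(0,\infty)^K\to\mathbb R$ satisfies $F(cs)=F(s)$ for $c>0$. We call any such $F$ a *profile*. We use two terms for a profile, or for the criterion behind it.

- It is *exact* if, for every $p\ge2$ and every admissible family, all local maximizers of $F(s(a))$ are CSP filters.
- It *fails* if, for every $p\ge2$, there is an admissible family for which a global maximizer of $F(s(a))$ is not even a generalized eigenvector of any pair.

For continuous profiles there is no intermediate case (Appendix A).

**Theorem 1.** *A continuous profile $F$ is exact if it is constant on no nonempty open set and has the form*

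$$F(s)=\max_{j\ne k}\ \varphi_{jk}(s_j/s_k) \tag{2}$$

*with nondecreasing functions $\varphi_{jk}:(0,\infty)\to[-\infty,\infty)$. Every other continuous profile fails.*

*In particular, for equal priors and a common generator, a continuous profile is exact if and only if it is a strictly increasing function of*

$$\rho(s)=\max_ks_k\,/\,\min_ks_k. \tag{3}$$

For $K=2$, write $F=f(R)$ with $R=s_1/s_2$. Suppose that $f$ decreases strictly up to some $R_0$ and then increases strictly. Then (2) holds with $\varphi_{12}(R)=f(\max(R,R_0))$ and $\varphi_{21}(1/R)=f(\min(R,R_0))$.

For example, if class $k$ has covariance $\Sigma_k$ and marginal kurtosis $3\gamma_k$, the kurtosis of $Y$ satisfies

$$f(R)=\frac{3(\pi_1\gamma_1R^2+\pi_2\gamma_2)}{(\pi_1R+\pi_2)^2},\qquad f'(R)=\frac{6\pi_1\pi_2(\gamma_1R-\gamma_2)}{(\pi_1R+\pi_2)^3}.$$

So the kurtosis is exact. Its local maximizers are the maximizers of $R_{12}$ if $\max R_{12}>\gamma_2/\gamma_1$, together with the minimizers if $\min R_{12}<\gamma_2/\gamma_1$. The case $\gamma_1=\gamma_2$ is the theorem of [4]. The single-direction criterion of [5] is also covered, its profile being a positive multiple of $-(\pi_1\sqrt R+\pi_2)/\sqrt{\pi_1R+\pi_2}$, with $R_0=1$.

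For $K\ge3$, a twice continuously differentiable profile fails as soon as three of its partial derivatives are nonzero at one point (Lemma 2, with $\psi=F$). Hence the kurtosis fails for all priors and all generators with finite fourth moments.

### B. Gaussian Classes

For Gaussian classes, the normalized moments of $Y$ are

$$\mu_l:=\frac{\mathrm E\{Y^{2l}\}}{(2l-1)!!}=\sum_k\pi_ks_k^l,\qquad \mu_0=1. \tag{4}$$

Such sums can be inverted by Prony's method [9]. Suppose that the $s_k$ take $r$ distinct values. Then $[\mu_{i+j}]_{0\le i,j<K}=V\Delta V^\top$, where $V$ is a $K\times r$ Vandermonde matrix and $\Delta$ is diagonal and positive. This Hankel matrix therefore has rank $r$. The same factorization shows that the distinct values are the roots of

$$\det\,[\mu_{i+j+1}-x\mu_{i+j}]_{0\le i,j<r}=0. \tag{5}$$

Thus $\rho$ is a function of $\mu_1,\dots,\mu_{2K-1}$ that does not involve the priors, and it is continuous where $r=K$. If the priors are known to be equal, Newton's identities give $\rho$ from $\mu_1,\dots,\mu_K$. Neither order can be lowered, in the following sense (Appendix B).

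**Theorem 2.** *Let the classes be Gaussian.*

*(a) The criterion $\rho$ is exact. It uses moments up to order $4K-2$, or $2K$ for equal priors. A vector $a$ is a local maximizer if and only if it maximizes every $R_{jk}$ for which $R_{jk}(a)=\rho(s(a))$.*

*(b) Let $K\ge3$. Suppose that $J$ depends only on moments of order less than $4K-2$, and does so continuously on the mixtures with $K$ distinct variances. Then $J$ fails for some priors. The counterexample can be chosen so that the offending maximizer is not a generalized eigenvector of the pooled covariances of any two disjoint groups of classes.*

*(c) For equal priors, no criterion depending only on moments of order less than $2K$ is exact.*

With unknown priors, two classes thus require order 4, three require order 10, and four require order 14. The last sentence of (b) shows that the lower bound also applies to one-versus-rest CSP.

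## IV. Extension to Elliptic Distributions With Unknown Generators

The two-class kurtosis needs no knowledge of the generator, whereas (4) does. We now ask whether this knowledge can be avoided.

### A. One-Dimensional Projections

Let $G$ be a standard normal variable, independent of the variables $T$ and $T_n$ below. Call $J$ *regular* if, for some $\beta>0$, it is defined on all $e^{T/2}G$ with $\mathrm E\{\cosh\beta T\}<\infty$, and

$$J(e^{T_n/2}G)\to J(e^{T/2}G)$$

whenever $T_n\to T$ in distribution and $\sup_n\mathrm E\{\cosh\beta T_n\}<\infty$. Examples are the normalized absolute moments, the variance of $\log|Y|$, and every criterion on these laws that is continuous under convergence in distribution.

**Theorem 3.** *Fix $K\ge3$ and any priors, on which $J$ may depend.*

*(a) If $J$ is a continuous function of finitely many moments, it fails for some generator common to all classes.*

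*(b) If $J$ is regular, it fails for some generators, which may differ between classes.*

*In both cases the generators can be taken to be Gaussian scale mixtures.*

The proof is in Appendix C.

### B. Two-Dimensional Projections

The obstruction disappears on planes. Let $A$ be a $p\times2$ matrix of rank two with range $L$, and let $(Y_1,Y_2)^\top=A^\top X$. Define

$$U=\frac{Y_1+\mathrm iY_2}{Y_1-\mathrm iY_2},\qquad m_l(A)=\mathrm E\{U^l\},$$

with $U=1$ if $Y_1=Y_2=0$. These expectations always exist, since $|U|=1$.

Within each class, $U$ has a wrapped Cauchy law whatever the generator. This fact is classical [10], [11], and the identifiability of mixtures of circular laws is studied in [12]. As verified in Appendix D, it gives

$$m_l(A)=\sum_k\pi_kz_k^l,\qquad A^\top\Sigma_kA\ \propto\ B(z_k), \tag{6}$$

where $|z_k|<1$ and

$$B(z)=\begin{bmatrix}|1+z|^2&2\operatorname{Im}z\\2\operatorname{Im}z&|1-z|^2\end{bmatrix}.$$

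The derivation of (5) is also valid for complex values. Hence $m_1,\dots,m_{2K-1}$ determine the set of *nodes* $\{z_k\}$. We define the planar criterion

$$\chi(A)=\max_{z,z'}\ \frac{\lambda_{\max}\big(B(z')^{-1}B(z)\big)}{\lambda_{\min}\big(B(z')^{-1}B(z)\big)}, \tag{7}$$

where $z$ and $z'$ range over the nodes. It requires no knowledge of labels, priors or generators.

**Theorem 4.** *Consider model (1) with any $K\ge2$, any priors, any generators and any admissible family. Then $\chi(A)$ depends only on $L$, and equals*

$$\max_{j\ne k}\chi_{jk}(L),\qquad \chi_{jk}(L)=\frac{\max_{a\in L\setminus\{0\}}R_{jk}(a)}{\min_{a\in L\setminus\{0\}}R_{jk}(a)}. \tag{8}$$

*A plane is a local maximizer of $\chi$ if and only if it is a CSP plane of every pair attaining the maximum in (8). The two CSP filters of such a pair are then $Ac_1$ and $Ac_2$, where $c_1,c_2$ are the generalized eigenvectors of $(B(z_j),B(z_k))$.*

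The global maximizers are therefore the CSP planes of the pairs with the largest ratio of extreme generalized eigenvalues.

Theorem 4 improves on [4] even for $K=2$. The classes may have different tails and infinite variance. Moreover, every local maximizer delivers the filters at both ends of the spectrum. In [4], both are local maximizers only when $\min R_{12}<1<\max R_{12}$.

## V. Analytical Assessment

### A. A Symmetric Example

Let $p=2$, $a=(\cos\theta,\sin\theta)^\top$ and $0<t<1$. Take $K$ equiprobable Gaussian classes with

$$s_k(a)=1+t\cos(2\theta-2\pi k/K). \tag{9}$$

Averaging $s_k^l$ over $k$ cancels all harmonics of $2\theta$ of orders $1,\dots,K-1$. Thus $\mu_1,\dots,\mu_{K-1}$ do not depend on $\theta$. For $K\ge3$ the kurtosis is the same in every direction, although the best variance ratio exceeds $1/(1-t)$. Maximizing $\rho$ attains that best ratio.

### B. Finite Samples

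Suppose that all $\pi_k\ge\omega>0$ and that every $\Sigma_k$ has condition number at most $\Gamma$. For $A$ with orthonormal columns, let $\hat m_l(A)$ be the average of $U^l$ over $n$ independent observations.

Following the moment-denoising idea of [13], choose weights $q_k\ge\omega$ with sum one, and nodes $|\zeta_k|\le(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, that minimize

$$\max_{1\le l\le2K-1}\Big|\sum_{k=1}^Kq_k\zeta_k^l-\hat m_l(A)\Big|.$$

Let $\hat\chi(A)$ be (7) evaluated at these nodes.

**Theorem 5.** *Under these assumptions, for $0<\eta<1$, with probability at least $1-\eta$,*

$$\sup_{A^\top A=I}|\hat\chi(A)-\chi(A)|\le C\left(\frac{p+\log(1/\eta)}{n}\right)^{1/(4K-2)},$$

*where $C$ depends only on $K$, $\omega$ and $\Gamma$.*

The proof is in Appendix E. For fixed accuracy, a sample size linear in $p$ therefore suffices, whatever the tails. By comparison, a single observation can contribute an amount of order $p^2/n$ to the sample kurtosis [14]. We do not claim that the exponent is optimal.

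## VI. Conclusions

With three or more classes, a continuous one-dimensional moment criterion for blind CSP needs order $4K-2$ for Gaussian data with unknown priors, and no regular criterion works for all generators. A planar criterion works throughout model (1). The criteria $\rho$ and $\chi$ return filters of the pairs that are most separated in the chosen projection, so they need not reveal every pair. Their efficient numerical maximization and their evaluation on EEG data are not addressed here.

## Appendix A: Proof of Theorem 1

The first two lemmas do not assume that $F$ is continuous.

**Lemma 1.** *Let $s,t\in(0,\infty)^K$ satisfy $s_j/s_k\ne t_j/t_k$ for all $j\neq k$. If $F$ attains its maximum over the segment $[s,t]$ at an interior point, then $F$ fails. In particular, $F$ fails if it is constant on a nonempty open set.*

*Proof:* Take $\Sigma_k=\operatorname{diag}(s_k,t_k,\dots,t_k)$, an admissible family. For unit $a$ we have $s(a)=a_1^2s+(1-a_1^2)t$. Some global maximizer thus has $0<a_1^2<1$, whereas the generalized eigenvectors of every pair have $a_1^2\in\{0,1\}$. ∎

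**Lemma 2.** *Let $\psi$ be twice continuously differentiable near $y\in(0,\infty)^K$, and suppose that for $s$ near $y$*

$$\psi(s)<\psi(y)\ \Longrightarrow\ F(s)<F(y). \tag{10}$$

*Then $w=\nabla\psi(y)$ satisfies $w^\top y=0$. If $w$ has at least three nonzero entries, then $F$ fails.*

*Proof:* If $w^\top y\ne0$, a slight rescaling of $y$ decreases $\psi$ without changing $F$, contrary to (10).

Let $w$ have at least three nonzero entries. The normal to each hyperplane $\{u:u_j/y_j=u_k/y_k\}$ has only two, so none of these hyperplanes equals $w^\perp$. Choose $u\in w^\perp$ outside all of them, and set

$$\Sigma_k=y_kI+\varepsilon u_k(e_1e_2^\top+e_2e_1^\top)-\varepsilon w_k(I-e_1e_1^\top), \tag{11}$$

where $e_1,e_2$ are coordinate vectors. These matrices are positive definite for small $\varepsilon>0$. The vectors $\Sigma_ke_1=y_ke_1+\varepsilon u_ke_2$ are pairwise nonparallel. Hence the family is admissible, and $e_1$ is not a generalized eigenvector of any pair.

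For unit $a$,

$$s(a)=y+2\varepsilon a_1a_2u-\varepsilon(1-a_1^2)w.$$

Since $w^\top u=0$ and $a_2^2\le1-a_1^2$, Taylor's formula gives

$$\psi(s(a))-\psi(y)\le\big(-\varepsilon\|w\|^2+C\varepsilon^2\big)(1-a_1^2),$$

with $C$ independent of $a$ and of small $\varepsilon$. For small $\varepsilon$, the right side is negative unless $a=\pm e_1$. By (10), these two vectors are the only unit global maximizers. ∎

We obtain $\psi$ from a touching ball, a standard device in nonsmooth analysis.

**Lemma 3.** *Let $\mathcal M\subset\mathbb R^m$ be open and connected, and let $\mathcal O$ be a nonempty open proper subset. Some open ball contained in $\mathcal O$ has a point of $\mathcal M\setminus\mathcal O$ on its boundary.*

*Proof:* By connectedness, $\mathcal M$ contains a boundary point $b$ of $\mathcal O$. Choose $x\in\mathcal O$ so close to $b$ that the closed ball with center $x$ and radius $\|x-b\|$ lies in $\mathcal M$. Take the largest open ball with center $x$ contained in $\mathcal O$. ∎

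*Sufficiency:* Let $F$ satisfy the conditions of the theorem. Let $a$ be a local maximizer, and put $s=s(a)$ and $c=F(s)$. By (2), the set $\{F<c\}$ is convex, and it does not contain $s$. Hence $F\ge c$ on an open half-ball centered at $s$. Since $F$ is constant on no open set, there are points $s^{(n)}\to s$ with $F(s^{(n)})>c$.

Along a subsequence, one pair $(j,k)$ satisfies $\varphi_{jk}(s_j^{(n)}/s_k^{(n)})>c$. By monotonicity, $\varphi_{jk}(R)>c$ for all $R>s_j/s_k$. Every $a'$ near $a$ has $F(s(a'))\le c$, and therefore $R_{jk}(a')\le R_{jk}(a)$. So $a$ maximizes $R_{jk}$ locally, hence globally.

*Necessity:* Let $F$ be continuous and suppose that it does not fail. By Lemma 1, it is constant on no open set. The same lemma gives $F\le\max(F(s),F(t))$ on $[s,t]$ for a dense set of pairs $(s,t)$, and so for all pairs by continuity. Each set $\mathcal O=\{F<c\}$ is thus open and convex.

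For nonempty $\mathcal O$, put

$$b_{jk}=\sup_{s\in\mathcal O}s_j/s_k\in(0,\infty],\qquad \mathcal M=\{s\in(0,\infty)^K:s_j/s_k<b_{jk}\text{ for all }j\ne k\}.$$

The set $\mathcal M$ is open and convex, and it contains $\mathcal O$ because $\mathcal O$ is open. We claim that $\mathcal O=\mathcal M$.

Otherwise, Lemma 3 gives a ball in $\mathcal O$, with center $x$ and a boundary point $y\in\mathcal M\setminus\mathcal O$. Apply Lemma 2 to $\psi(s)=\|s-x\|^2$. The vector $w=2(y-x)\ne0$ is orthogonal to $y$ and has at most two nonzero entries. As $y$ is positive, it has exactly two, say $w_j>0>w_k$.

A hyperplane supporting $\mathcal O$ at $y$ must be tangent to the ball. Thus $w^\top s\le w^\top y=0$ on $\mathcal O$, which means $s_j/s_k\le y_j/y_k$. It follows that $b_{jk}\le y_j/y_k$, contradicting $y\in\mathcal M$. This proves the claim.

Now define the nondecreasing functions

$$\varphi_{jk}(R)=\inf\{F(t):t_j/t_k\ge R\}.$$

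Clearly $\varphi_{jk}(s_j/s_k)\le F(s)$. Suppose that all these inequalities are strict at some $s$, and take $c=F(s)$ above. For every pair there is $t\in\mathcal O$ with $s_j/s_k\le t_j/t_k<b_{jk}$. Hence $s\in\mathcal M=\mathcal O$, which is absurd. This proves (2).

Finally, equal priors and a common generator make $F$ symmetric. All the $\varphi_{jk}$ then equal one function $\varphi$, so $F=\varphi(\rho)$. Since $F$ is constant on no open set, $\varphi$ is strictly increasing on $[1,\infty)$. Conversely, a strictly increasing function of $\rho$ has the same local maximizers as $\rho$, which is exact by the sufficiency part. ∎

## Appendix B: Proof of Theorem 2

*Part (a):* We have $\rho(s(a))=\max_{j\ne k}R_{jk}(a)$. Call a pair *active* at $a$ if it attains this maximum. A local maximizer of $\rho$ locally maximizes each active $R_{jk}$, and so maximizes it globally. Conversely, if $a$ maximizes all active ratios, it is a local maximizer of $\rho$, because the other ratios stay below $\rho(s(a))$ nearby. The moment orders were established in Section III-B.

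*Part (c):* Such a criterion is constant in example (9). Every direction is then a local maximizer, but only finitely many are CSP filters.

*Part (b):* Odd moments vanish, so $J=g(\mu)$ with $\mu=(\mu_1,\dots,\mu_{2K-2})$. We use the classical fact that these moments have a one-parameter family of $K$-point representations [15], and prove the version needed.

*Step 1: Moving the variances.* Consider the map

$$(\pi,y)\in\mathbb R^{2K}\ \mapsto\ \Big(\sum_k\pi_ky_k^l\Big)_{l=0}^{2K-1}$$

at a point with positive $\pi_k$ and distinct positive $y_k$. A vector $(\dot\pi,\dot y)$ in the kernel of its differential satisfies

$$\sum_k\big(\dot\pi_kQ(y_k)+\pi_k\dot y_kQ'(y_k)\big)=0$$

for all polynomials $Q$ of degree at most $2K-1$. By Hermite interpolation this vector is zero, so the map is a local diffeomorphism.

Let $\mathcal M$ be the set of vectors $\mu$ of mixtures with $K$ distinct variances. It is open by the above. It is also connected, being a continuous image of the convex set of priors and increasingly ordered variances.

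Given $\mu\in\mathcal M$ and one representation of it, add $\tau$ to $\mu_{2K-1}$ while fixing $\mu_0,\dots,\mu_{2K-2}$. This yields a smooth curve $(\pi(\tau),y(\tau))$ of representations of $\mu$. The polynomial

$$Q_k(x)=(x-y_k(0))\prod_{j\ne k}(x-y_j(0))^2$$

is monic of degree $2K-1$. Differentiating $\sum_j\pi_j(\tau)Q_k(y_j(\tau))$ at $\tau=0$ gives

$$1=\pi_k\,y_k'(0)\prod_{j\ne k}(y_k-y_j)^2.$$

Thus every $y_k(\tau)$ is strictly increasing near $0$.

*Step 2: Failure.* If $g$ is constant on $\mathcal M$, Lemma 1 applies. Otherwise, Lemma 3 applies to some set $\{\mu\in\mathcal M:g(\mu)<c\}$. It gives an open ball with center $\mu^\circ$ on which $g<c$, and a boundary point $\mu^*\in\mathcal M$ with $g(\mu^*)\ge c$. Define

$$P(x)=2\sum_{l=1}^{2K-2}(\mu_l^*-\mu_l^\circ)x^l,$$

whose derivative is a nonzero polynomial.

For any representation $(\pi,y)$ of $\mu^*$, fix these priors and put $\psi(s)=\|\mu(s)-\mu^\circ\|^2$, with $\mu(s)$ given by (4). Then (10) holds, and

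$$w_k=\pi_kP'(y_k).$$

Along the curve of Step 1, each $y_k(\tau)$ meets a root of $P'$ for only finitely many small $\tau$. At any other small $\tau$, all $K\ge3$ entries of $w$ are nonzero, and Lemma 2 shows failure.

*Step 3: Pooled classes.* Suppose first that $g$ is not constant on $\mathcal M$. We show that the numbers $P'(y_k(\tau))$ can also be made distinct. Since $w^\top y=0$, the polynomial $P'$ has degree $d\ge1$.

Let $N_\tau(x)=\prod_k(x-y_k(\tau))$. The vector $v$ of its nonleading coefficients solves $Hv=-(\mu_K,\dots,\mu_{2K-1})^\top$, where $H=[\mu_{i+j}]_{0\le i,j<K}$ is positive definite and independent of $\tau$. Hence $N_\tau=N_0-\tau D$. The polynomial $D$ has degree exactly $K-1$, because the last diagonal entry of $H^{-1}$ is positive.

If $P'(y_j(\tau))=P'(y_k(\tau))$ with $j\neq k$, then $(y_j(\tau),y_k(\tau))$ is a common zero of the polynomials

$$\frac{N_0(x)D(t)-N_0(t)D(x)}{x-t}\qquad\text{and}\qquad\frac{P'(x)-P'(t)}{x-t}.$$

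Their highest homogeneous parts are nonzero multiples of $(xt)^{K-1}$ and $(x^d-t^d)/(x-t)$, which are coprime. The two polynomials are therefore coprime, and have finitely many common zeros by Bézout's theorem. Excluding finitely many further $\tau$ makes the numbers $w_k/\pi_k$ distinct and nonzero.

For disjoint nonempty groups $\mathcal S$ and $\mathcal T$, the vector $e_1$ in (11) is a generalized eigenvector of $\big(\sum_{\mathcal S}\pi_k\Sigma_k,\sum_{\mathcal T}\pi_k\Sigma_k\big)$ exactly when

$$\frac{\sum_{\mathcal S}\pi_ku_k}{\sum_{\mathcal S}\pi_ky_k}=\frac{\sum_{\mathcal T}\pi_ku_k}{\sum_{\mathcal T}\pi_ky_k}.$$

This defines a hyperplane in $u$. The entries of its normal, divided by $\pi_k$, take only two nonzero values. It therefore differs from $w^\perp$, and $u\in w^\perp$ can be chosen outside all these hyperplanes.

If $g$ is constant on $\mathcal M$, use (11) with distinct $y_k$, with $w=0$, and with any $u$ outside the same hyperplanes. For small $\varepsilon$ every direction, including $e_1$, is a global maximizer. ∎

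## Appendix C: Proof of Theorem 3

Let $N$ be a standard Gaussian vector, independent of the other variables.

*Part (a):* Write $J=g(\mu_1,\dots,\mu_m)$, where $\mu_l=\mathrm E\{Y^{2l}\}/(2l-1)!!$. Let $\mathcal M$ be the set of vectors $(\mathrm E\{V^l\})_{l=1}^m$, where $V>0$ takes finitely many values, at least $m$ of them. Mixing laws shows that $\mathcal M$ is convex. It is open because moving $m$ of the values gives a Jacobian that is a rescaled Vandermonde matrix.

For the common generator $\sqrt VN$,

$$\mu_l(s)=\mathrm E\{V^l\}\,h_l(s),\qquad h_l(s)=\sum_k\pi_ks_k^l,$$

and $\mu(s)\in\mathcal M$. If $g$ is constant on $\mathcal M$, Lemma 1 applies. Otherwise, take $\mu^\circ$ and $\mu^*$ from Lemma 3, as in Appendix B.

For each $y$ near $(1,\dots,1)$, openness of $\mathcal M$ provides $V$ with $\mathrm E\{V^l\}=\mu_l^*/h_l(y)$. For this generator, $\psi(s)=\|\mu(s)-\mu^\circ\|^2$ satisfies (10) at $y$, and

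$$w_k=2\pi_k\sum_{l=1}^m l\,(\mu_l^*-\mu_l^\circ)\,\mu_l^*\,\frac{y_k^{l-1}}{h_l(y)}.$$

This rational function of $y$ is not identically zero. Indeed, as $y_k\to0$ with the other coordinates fixed, the first term with $\mu_l^*\ne\mu_l^\circ$ dominates. We can therefore choose $y$ near $(1,\dots,1)$ with all $w_k\ne0$, and apply Lemma 2.

*Part (b):* Put $I(T)=J(e^{T/2}G)$. If $I$ is constant on bounded variables, Gaussian classes have a constant profile and Lemma 1 applies. Otherwise, choose bounded $T_0,T_1$ with $I(T_0)<c:=I(T_1)$.

Minimize

$$\mathrm E\{\cosh\beta(T-T_0)\}$$

over the joint laws of $(T,T_0)$ that have the prescribed second marginal, finite cost, and $I(T)\ge c$. A feasible law exists because of $T_1$. As $T_0$ is bounded, $\mathrm E\{\cosh\beta T\}$ is bounded along a minimizing sequence. The sequence is thus tight, and a subsequence converges in distribution. The limit is feasible and optimal, by regularity and Fatou's lemma.

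At this minimizer, let $D=\sinh\beta(T-T_0)$. Adding a constant to $T$ does not change $I(T)$, so optimality gives $\mathrm E\{D\}=0$. Since $I(T)\ne I(T_0)$, the variable $D$ is not almost surely zero. Its positive part therefore satisfies $\mathrm E\{D^+\}>0$.

Choose nonzero numbers $\alpha_k$ with sum zero and $|\alpha_k|<\pi_k$. Define a random label $\ell$ by

$$\Pr(\ell=k\mid T,T_0)=\pi_k+\alpha_k\big(\mathbf 1_{D>0}-\Pr(D>0)\big).$$

Then $\Pr(\ell=k)=\pi_k$ and $\mathrm E\{D\,\mathbf 1_{\ell=k}\}=\alpha_k\mathrm E\{D^+\}\ne0$.

As the generator of class $k$, take the conditional law of $e^{T/2}N$ given $\ell=k$. The profile is $F(s)=I(T+\log s_\ell)$. The function

$$\psi(s)=\mathrm E\{\cosh\beta(T+\log s_\ell-T_0)\}$$

is smooth, being a linear combination of the powers $s_k^{\pm\beta}$. Let $y=(1,\dots,1)$. If $\psi(s)<\psi(y)$, minimality forces $F(s)<c\le F(y)$, so (10) holds. Finally, $w_k=\beta\alpha_k\mathrm E\{D^+\}\ne0$ for every $k$, and Lemma 2 applies. ∎

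## Appendix D: Proof of Theorem 4

We first verify (6). Write $A^\top\Sigma_kA=O\operatorname{diag}(\alpha^2,\beta^2)O^\top$, where $\alpha,\beta>0$ and $O$ is the rotation by an angle $\phi$. In class $k$, $A^\top X$ is $O\operatorname{diag}(\alpha,\beta)$ times a spherically symmetric vector in $\mathbb R^2$. This vector is almost surely nonzero, and its angle $\theta$ is uniform.

Put $r=(\alpha-\beta)/(\alpha+\beta)$. Then $Y_1+\mathrm iY_2$ is a positive multiple of $e^{\mathrm i\phi}(e^{\mathrm i\theta}+re^{-\mathrm i\theta})$, so

$$U=e^{2\mathrm i\phi}\,\frac{v+r}{1+rv},\qquad v=e^{2\mathrm i\theta}.$$

The right side is holomorphic in $v$ near the closed unit disc. By the mean value property, $U^l$ has conditional mean $z_k^l$, where $z_k=re^{2\mathrm i\phi}$. Moreover,

$$B(z_k)=O\operatorname{diag}\big((1+r)^2,(1-r)^2\big)O^\top=\frac{4}{(\alpha+\beta)^2}\,A^\top\Sigma_kA.$$

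This proves (6).

The ratio in (7) is unchanged when either matrix is multiplied by a positive scalar. The generalized eigenvalues of $(A^\top\Sigma_jA,A^\top\Sigma_kA)$ are the extreme values of $R_{jk}$ on $L$, attained at $Ac_1$ and $Ac_2$. This proves (8), and also the formula for the filters when $L$ is a CSP plane.

Let $L$ be a local maximizer of $\chi$, and let $(j,k)$ attain the maximum in (8). Then $L$ is a local maximizer of $\chi_{jk}$. Choose a basis $a,b$ of $L$ such that $a$ maximizes and $b$ minimizes $R_{jk}$ on $L$. If $R_{jk}$ is constant on $L$, any basis will do.

Suppose that $a$ is not a global maximizer of $R_{jk}$. By Section II, there are vectors $a'$ arbitrarily close to $a$ with $R_{jk}(a')>R_{jk}(a)$. The planes $L'=\operatorname{span}(a',b)$ approach $L$ and satisfy

$$\chi_{jk}(L')\ge R_{jk}(a')/R_{jk}(b)>\chi_{jk}(L),$$

a contradiction. The same argument shows that $b$ is a global minimizer. So $L$ is a CSP plane of $(j,k)$.

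Conversely, suppose that $L$ is a CSP plane of every pair attaining (8). Each corresponding $\chi_{jk}$ is at its global maximum. By continuity, the others stay below $\chi(L)$ near $L$. Hence $L$ is a local maximizer. ∎

## Appendix E: Proof of Theorem 5

We need a stability bound for Prony's method. Bounds of this kind for real nodes appear in [13].

**Lemma 4.** *Let $\nu,\nu'$ be probability measures on the closed unit disc, each supported on at most $K$ points of mass at least $\omega$. Suppose that $|\int z^l\,d(\nu-\nu')|\le\epsilon$ for $1\le l\le2K-1$. Then the Hausdorff distance $\delta$ between their supports is at most $C_K(\epsilon/\omega)^{1/(2K-1)}$.*

*Proof:* Assume $\delta>0$. By symmetry, let an atom $z$ of $\nu$ lie at distance $\delta$ from the support of $\nu'$. One of the $K$ annuli

$$\{x:\ i\delta/K<|x-z|<(i+1)\delta/K\},\qquad 0\le i<K,$$

contains no atom of either measure. Its middle circle has radius less than $\delta$, and lies at distance at least $\delta/(2K)$ from every atom. It encloses $z$ and no atom of $\nu'$.

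List the distinct atoms of both measures as $x_1,\dots,x_N$, where $N\le2K$. Let $Q$ be the polynomial of degree less than $N$ that equals $1$ at the atoms inside the circle and $0$ at the others. By the residue theorem, the coefficient of $\prod_{j\le i}(x-x_j)$ in its Newton form is

$$\frac1{2\pi\mathrm i}\oint\frac{d\zeta}{\prod_{j\le i+1}(\zeta-x_j)},\qquad 0\le i<N.$$

Its modulus is at most $\delta(2K/\delta)^{i+1}$. Since $\delta\le2$ and $|x_j|\le1$, the moduli of the monomial coefficients of $Q$ sum to at most $C_K'\delta^{-(2K-1)}$. Therefore

$$\omega\le\int Q\,d(\nu-\nu')\le C_K'\,\delta^{-(2K-1)}\epsilon.\qquad∎$$

We also use the Vapnik–Chervonenkis (VC) inequality. For a class of sets of VC dimension $v\ge1$, with probability at least $1-\eta$, all empirical probabilities lie within $C_0\sqrt{(v+\log(1/\eta))/n}$ of the true ones. Here $C_0$ is an absolute constant. This is [16, Theorem 8.3.23] combined with the bounded differences inequality.

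Write $A=[a,b]$ and $U=e^{\mathrm i\Theta}$, with $\Theta\in[0,2\pi)$. For $0\le t<2\pi$,

$$\{\Theta>t\}=\big\{x:\ (b^\top x)\,\big(\cos(t/2)\,b-\sin(t/2)\,a\big)^\top x>0\big\}.$$

Each such set is a fixed Boolean combination of four open half-spaces through the origin. By Sauer's lemma, as $A$ and $t$ vary these sets cut out at most $(eN/p)^{4p}$ subsets of any $N\ge p$ points. Their VC dimension is thus $O(p)$.

Combine the VC inequality with the identity

$$e^{\mathrm il\Theta}=1+\mathrm il\int_0^{2\pi}e^{\mathrm ilt}\,\mathbf 1_{\Theta>t}\,dt.$$

With probability at least $1-\eta$, we obtain

$$\sup_A\ \max_{l\le2K-1}|\hat m_l(A)-m_l(A)|\le\epsilon_n:=C_1K\sqrt{\frac{p+\log(1/\eta)}{n}},$$

where $C_1$ is an absolute constant.

If $A^\top A=I$, then $A^\top\Sigma_kA$ has condition number at most $\Gamma$. Appendix D then gives $|z_k|\le(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, so the true weights and nodes are feasible in the fit. The fitted and true moments consequently differ by at most $2\epsilon_n$. By Lemma 4, the two sets of nodes lie within Hausdorff distance $C_K(2\epsilon_n/\omega)^{1/(2K-1)}$.

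On the permitted disc, $B(z)$ is Lipschitz and uniformly positive definite. The eigenvalues in (7) are extreme values of Rayleigh quotients, so their ratio is Lipschitz in $(z,z')$, with a constant depending only on $\Gamma$. Taking maxima over pairs of nodes proves the theorem. ∎
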